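\documentclass{article}
\usepackage[preprint]{neurips_2025}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ell}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\title{Feature Orthogonalization Beyond the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that training beyond the edge of stability can carry the representation of a deep ReLU network from rank collapse to nearly maximal soft rank. We consider wide, strongly tapered multilayer perceptrons trained on $n$ pairwise nonparallel unit inputs with arbitrary labels by scaled gradient descent, with hidden layers slower than the readout. Below the edge, the soft rank of the last hidden layer keeps its initial value, which tends to $1$ with depth. Beyond the edge, it reaches $n - O(1/\eta)$ at learning rate $\eta$. For one hidden layer, orthonormal inputs and binary labels, we remove the separation of time scales and find the exact range of learning rates. With sufficiently strong gradient normalization, training from random initialization converges to zero loss for every $\eta < n$, a factor of order $n$ beyond the initial edge, and almost surely fails to do so for $\eta > n$. The limit has soft rank at least $\eta^2/n$.
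\end{abstract}

\section{Introduction}\label{intro}
Gradient descent on a quadratic diverges once the learning rate $\eta$ and the sharpness $S$ satisfy $\frac12 \eta S > 1$. Neural networks are routinely trained at or past this threshold, known as the Edge of Stability (EOS) \citep{Cohen2021}, and often learn better features there \citep{Lewkowycz2020}. \citet{Terjek2025} turned this observation into a measurable claim. In deep ReLU multilayer perceptrons (MLPs) with polynomially tapering widths and normalized gradients, larger learning rates gave lower sharpness and a higher \emph{soft rank} of the last hidden layer. The soft rank of $n$ feature vectors is $1$ if they are parallel and $n$ if they are orthogonal and of equal length.

That evidence is experimental, and it leaves two questions. Does crossing the EOS cause the soft rank to rise, and if so, how far? How large can the learning rate be before training fails? The answer to the first is not evident, since explicitly penalizing sharpness can lower the rank of features \citep{Andriushchenko2023b}. We answer the first question for deep tapered networks on general data and the second for shallow networks on orthonormal data. In both settings the soft rank approaches its maximum. The results follow the discrete iteration from its random initialization, through all changes of activation pattern and without injected noise.

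We review earlier results in \S~\ref{related} and summarize ours in \S~\ref{contribs}. The setting and the theorems are in \S~\ref{main}, their limitations in \S~\ref{conclusion} and the proofs in Appendix~\ref{proofs}.

\subsection{Related work}\label{related}
\citet{Arora2022} proved that perturbed normalized gradient descent on a smooth loss oscillates along the top eigenvector of the Hessian and drifts along a flow that decreases sharpness. \citet{Damian2023} and \citet{Cohen2025} derived related descriptions of plain gradient descent. We take the idea of averaging over the oscillation from these works. They do not determine which features the drift produces, and their derivations assume smoothness. \citet{Marion2023} used hidden layers that are slower than the readout to analyze gradient flow.

Convergence at large learning rates is known for matrix factorization \citep{Wang2022}, for single neurons \citep{Chen2023,Ahn2023} and near manifolds of flat minima \citep{MacDonald2026}. It is also known for some classification problems, where the curvature vanishes with the loss \citep{Cai2024,Nguyen2026}. \citet{Josz2026} showed that normalized gradient descent with diminishing steps finds flat minima when a suitable Lyapunov function is available. Closest to us, \citet{Ahn2023} analyzed $(x,y) \mapsto \ell(xy)$ for convex, even and Lipschitz $\ell$, and showed in a two-parameter model of a ReLU network that the EOS drives a bias negative. Our gradient scaling amounts to a multivariate loss of this type.

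Sparse activations at large learning rates were observed by \citet{Andriushchenko2023a}. \citet{Wen2023} and \citet{Liang2025} constructed flat ReLU networks whose neurons fire on very few examples, and the latter found experimentally that gradient descent produces such networks. We know of no earlier proof that large learning rates lead a ReLU network to nearly orthogonal features.

Our proofs also use the tangent kernel of \citet{Jacot2018}, the orthonormal setting in which \citet{Boursier2022} studied gradient flow, and the stable manifold argument of \citet{Lee2016} and \citet{Ahn2022}. The idea that a few well placed neurons would grow without bound unless training succeeds comes from \citet{Chizat2018}.

\subsection{Contributions}\label{contribs}
We prove
\begin{itemize}
\item a transition in deep tapered MLPs, located exactly at the EOS, from frozen features to features of soft rank $n - O(1/\eta)$,
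\item global convergence of a ReLU network on orthonormal data at every learning rate below the stability threshold of its flattest minimum and
\item a sharp inequality between sharpness and soft rank, which gives soft rank at least $\eta^2/n$ at the limit.
\end{itemize}

\section{Feature orthogonalization beyond the Edge of Stability}\label{main}

Fix $n \geq 2$ unit vectors $x_1,\dots,x_n \in \R^{m_0}$ and labels $y \in \R^n$. We use the Normalized Update Parameterization ($\nu$P) of \citet{Terjek2025} with scalar output and the ReLU $s^+ = \max(s,0)$, whose derivative at $0$ we set to $0$.

\begin{definition}[ReLU $\nu$P]
Given a depth $l$, a width scale $m$ and a width exponent $r$, let $m_k = (l-k+1)^r m$ for $k \in [1:l]$ and $m_{l+1} = 1$. The matrices $\theta_k \in \R^{m_k \times m_{k-1}}$ are initialized with independent $\mathcal{N}(0,2/m)$ entries. The forward vectors and outputs are
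\[
f_{0,i} = x_i, \qquad f_{k,i} = (m/m_k)^{\frac12} (\theta_k f_{k-1,i})^+ \text{ for } k \in [1:l], \qquad N_i = \theta_{l+1} f_{l,i}.
\]
\end{definition}

\begin{definition}[Soft rank]
The soft rank of the Gram matrix $F_k = [\langle f_{k,i}, f_{k,i'} \rangle : i,i' \in [1:n]]$ is $R(F_k) = \tr(F_k)^2 / \tr(F_k^2) \in [1,n]$.
\end{definition}

Let $\rho = N - y \in \R^n$ be the residual and $\Ell = \frac{1}{2n} \Vert \rho \Vert^2$ the loss. An additional index $t$ refers to step $t$ of the following iteration.

\begin{definition}[Scaled gradient descent]
Given a learning rate $\eta > 0$, a safeguard $\epsilon > 0$ and a hidden layer factor $\omega > 0$, let $\theta_{k,t+1} = \theta_{k,t} - \eta \xi_{k,t} \nabla_{\theta_k} \Ell(\theta_t)$ with
\begin{equation}\label{eq:scale}
\xi_{l+1,t} = \xi_t = \left( 1 + \frac{\Vert \rho_t \Vert^2}{n \epsilon^2} \right)^{-\frac12} \quad \text{and} \quad \xi_{k,t} = \omega \xi_t \text{ for } k \in [1:l].
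\end{equation}
\end{definition}

\citet{Terjek2025} divides the gradient of each layer by that layer's forward and backward norms. The scheme \eqref{eq:scale} keeps only the backward norm at the output, shares it among the layers and switches the normalization off near zero loss.

Let $H$ be the Gram matrix of the gradients of $N_1,\dots,N_n$ with respect to $\theta_1,\dots,\theta_l$. We define the sharpness as $S = \frac1n \lambda_{\max}(F_l + \omega H)$. At a smooth point of zero loss, this is the largest eigenvalue of the Hessian preconditioned by \eqref{eq:scale}, so the EOS is $\frac12 \eta S = 1$. For $\omega = 1$ it is the usual sharpness.

At infinite width, the initial Gram matrices are $\Sigma_0 = F_0$ and, entrywise,
\[
\Sigma_k = \tfrac1\pi \sqrt{1 - \Sigma_{k-1}^2} + \dot\Sigma_k \Sigma_{k-1} \quad \text{with} \quad \dot\Sigma_k = 1 - \tfrac1\pi \arccos \Sigma_{k-1}.
\]
All entries of $\Sigma_l$ are $1 - O(l^{-2})$ \citep{Hayou2019}, so deep networks start from rank collapse: $R(\Sigma_l) = 1 + O(l^{-2})$. For small $\omega$, the EOS at initialization lies at $\eta_0 = 2n / \lambda_{\max}(\Sigma_l)$.

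\begin{theorem}[Orthogonalization]\label{thm:deep}
Let $l \geq 3$ and let no two inputs be parallel. There is a constant $C$, depending only on $l$ and the inputs, with the following property. Fix any labels, any $\epsilon, \zeta > 0$, any $\eta \neq \eta_0$ and any sufficiently large $s$, and let $T = \lfloor s/\omega \rfloor$. Consider the event that $\Ell(\theta_T) \leq \zeta$ and
\begin{align*}
&\vert R(F_{l,T}) - R(\Sigma_l) \vert \leq \zeta && \text{if } \eta < \eta_0, \\
&R(F_{l,T}) \geq n - C/\eta \quad \text{and} \quad \vert \tfrac12 \eta S_T - 1 \vert \leq \zeta && \text{if } \eta > \eta_0.
\end{align*}
Its probability $p$ satisfies $\lim_{m \to \infty} \liminf_{r \to \infty,\, \omega \to 0} p = 1$.
\end{theorem}

The network fits the data on both sides of the edge, so the change of representation is caused by the instability alone. Since $F_l$ has positive entries, so does its top eigenvector $v$. Beyond the EOS the residual oscillates along $v$, and two consecutive steps lower \emph{every} preactivation of every active neuron in the last hidden layer. A neuron that fires on several inputs eventually shrinks at least about twice as fast as one that fires on a single input. Shared neurons therefore become private or negligible, which makes $F_l$ nearly diagonal. The oscillation concentrates on the largest diagonal entries, which makes them nearly equal. The taper ensures that the lower layers act on each neuron through one and the same positive kernel.

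Theorem~\ref{thm:deep} admits every learning rate because $\omega$ is small. When all layers have the same rate, there is a ceiling, and training succeeds all the way up to it.

\begin{theorem}[Largest Learning Rate]\label{thm:ceiling}
Let $l = 1$ and $\omega = 1$, let the inputs be orthonormal and let $y \in \{-1,1\}^n$. For every $\eta \neq n$ there are $\epsilon_0, C > 0$, depending only on $n$ and $\eta$, such that the following holds for all $\epsilon \leq \epsilon_0$.
\begin{enumerate}
\item If $\eta < n$, then with probability tending to $1$ as $m \to \infty$, the iterates converge to a parameter $\theta_\infty$ of zero loss, and
\[
\sum_{t=0}^\infty \Ell(\theta_t) \leq \frac{C}{\epsilon}, \qquad S_\infty \leq \frac{2}{\eta}, \qquad R(F_{1,\infty}) \geq \frac{\eta^2}{n}.
\]
\item If $\eta > n$, then at every width the iterates almost surely do not converge to a parameter of zero loss.
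\end{enumerate}
\end{theorem}

Here $\Sigma_1$ has off-diagonal entries $1/\pi$, so a wide network starts with soft rank below $\pi^2$ and sharpness above $1/\pi$. A learning rate close to $n$ is thus beyond the initial EOS by a factor of about $n/(2\pi)$. As $\eta \uparrow n$, the final sharpness tends to its smallest possible value $2/n$ and the soft rank to its largest possible value $n$. The proof rests on a Lyapunov function in which the loss has a \emph{negative} sign, and on the following inequality.

\begin{proposition}[Sharpness and Soft Rank]\label{prop:tradeoff}
Let $l = 1$, $\omega = 1$ and $\langle x_i, x_{i'} \rangle \geq 0$ for all $i,i'$. At every parameter with $F_1 \neq 0$, we have
\[
R(F_1) \, S^2 \geq 4 \Vert N \Vert^2 / n^2.
\]
For orthonormal inputs and any divisor $q$ of $n$, equality is attained with $R(F_1) = n/q$.
\end{proposition}

\section{Limitations and future directions}\label{conclusion}
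Our results concern full batches, the squared loss and the scaling \eqref{eq:scale}, whereas the experiments of \citet{Terjek2025} use minibatches, the cross-entropy and separate scales for the layers. Theorem~\ref{thm:deep} needs a small $\omega$ and a large width exponent, so it does not cover the quadratic pattern $r = 2$. In our regime all layers contribute to the motion of the last hidden layer, but the lower Gram matrices hardly change. We do not quantify the widths, and our proof of Theorem~\ref{thm:ceiling} needs a private neuron for each input, which takes a width exponential in $n$ under Gaussian initialization. Finally, the limiting features in Theorem~\ref{thm:deep} do not depend on the labels, so a high soft rank should not be read as a guarantee of generalization. The main open problems are to treat $r = 2$ and to extend Theorem~\ref{thm:ceiling} to correlated inputs.

\appendix

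\section{Proofs and additional results}\label{proofs}

Norms are Euclidean for vectors and parameters, and operator norms for matrices unless marked by $F$. Adjoints are denoted by $*$ and entrywise products by $\circ$. When the time index is omitted, a prime on an iterate denotes its value after the next step.

Let $U \in \R^{n \times m}$ be the matrix with rows $\theta_l f_{l-1,i}$, let $A = U^+$ and let $D = [1_{u_{ij} > 0}]$ be the matrix of \emph{gates}. We write $u_j$ and $a_j$ for the columns of $U$ and $A$, and $D_j$ for the diagonal matrix formed from column $j$ of $D$. Neuron $j$ is \emph{live} if $a_j \neq 0$ and \emph{private to $i$} if $a_{ij}$ is its only nonzero activation. With $w = \theta_{l+1}^*$ we have $N = Aw$ and $F := F_l = AA^*$. Let $\lambda = \lambda_{\max}(F)$. If $F$ has positive entries, then $\lambda$ is simple and has a positive unit eigenvector $v$ by the Perron--Frobenius theorem.

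Set $\gamma = \eta/n$, $\delta = \gamma \sqrt{n} \epsilon$ and
\[
\Psi(\rho) = \gamma n \epsilon^2 \left( \sqrt{1 + \Vert \rho \Vert^2/(n\epsilon^2)} - 1 \right), \qquad g = g(\rho) = -\nabla \Psi(\rho) = -\gamma \xi \rho.
\]
Then $\Vert g \Vert^2 = \delta^2 (1 - \xi^2) < \delta^2$ and $0 \leq \Psi(\rho) \leq \delta \Vert \rho \Vert$. With $J$ the Jacobian of $U$ with respect to $\theta_{1:l}$ as computed by backpropagation, the iteration is
\begin{equation}\label{eq:iteration}
w' = w + A^* g, \qquad \theta_{1:l}' = \theta_{1:l} + \omega J^* (D \circ g w^*).
\end{equation}
As $\Psi$ is convex and even, comparing $\Psi(-\rho')$ with the tangent plane at $\rho$ gives
\begin{equation}\label{eq:even}
\langle g, \rho + \rho' \rangle \leq \Psi(\rho') - \Psi(\rho).
\end{equation}
On bounded sets, the gap in \eqref{eq:even} is at least a positive multiple of $\Vert \rho + \rho' \Vert^2$.

We begin with Theorem~\ref{thm:deep}. Define $X_1 = \Sigma_0$, $X_{k+1} = X_k \circ \dot\Sigma_k + \Sigma_k$ and $X = X_l$.

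\begin{proposition}[Tapered Layers]\label{prop:taper}
Under the assumptions of Theorem~\ref{thm:deep}, $\Sigma_{l-1}$ is positive definite, $X_{ii} = l$ and $0 < X_{ii'} \leq l$. For fixed $m$ and $L$, in probability as $r \to \infty$, we have $F_{l-1,0} \to \Sigma_{l-1}$ and
\begin{equation}\label{eq:lazy}
J_0 J_0^* \to X \otimes I_m, \qquad \sup_{\Vert \theta_{1:l} - \theta_{1:l,0} \Vert \leq L} \Vert J(\theta) - J_0 \Vert \to 0.
\end{equation}
\end{proposition}
\begin{proof}
The functions $z \mapsto \langle z, x_i \rangle^+$ have kinks on distinct hyperplanes, so they are linearly independent and $\Sigma_1 \succ 0$. Repeating this argument gives $\Sigma_k \succ 0$ for all $k \geq 1$. For $x \in [0,1]$ we have $\frac1\pi x \arccos x \leq \frac12 x \sqrt{1 - x^2} \leq \frac14$. Since $\Sigma_1$ has nonnegative entries, the entries of $X_2$ are at least $-\frac14$ and those of $\Sigma_2$ at least $\frac1\pi$. Hence $X_3$ has positive entries, and so does $X_k$ for $k \geq 3$. The diagonal and the upper bound follow from the recursion.

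We use that the singular values of a $p \times q$ standard Gaussian matrix with $p \geq q$ lie within $\sqrt{q} + x$ of $\sqrt{p}$ with probability at least $1 - 2e^{-x^2/2}$ \citep{Davidson2001}. Let $W_k = m^{1/2} \theta_k$ and $h_{k,i} = W_k f_{k-1,i}$. For $k < l$, let $G_{k,i}$ be the diagonal gate matrix of $h_{k,i}$ and $V_{k,i} = m_k^{-1/2} G_{k,i} W_{k+1}^*$. The gradient of $u_{ij}$ with respect to $\theta_k$ is the tensor product of column $j$ of $V_{k,i} \cdots V_{l-1,i}$ with $f_{k-1,i}$, the empty product being $I_m$.

At initialization, the law of large numbers gives $F_k \to \Sigma_k$ and $\frac{2}{m_k} \tr(G_{k,i} G_{k,i'}) \to \dot\Sigma_{k,ii'}$ for $k < l$. The matrix $W_{k+1}$ is independent of these gates and $m_{k+1}/m_k \to 0$. Thus $\Vert V_{k,i}^* V_{k,i'} - \dot\Sigma_{k,ii'} I \Vert \to 0$, which proves the first part of \eqref{eq:lazy}.

With probability tending to $1$, we have $\Vert W_k \Vert = O(m_{k-1}^{1/2})$ for $k \in [2:l]$. By induction on $k$, uniformly on the ball, $h_{k,i}$ changes by $O(1)$ and $f_{k,i}$ by $O(m_k^{-1/2})$. Fix $k < l$ and a small $x > 0$. At most $x m_k$ coordinates of $h_{k,i}$ start in $[-x,x]$, and only $O(x^{-2})$ of the others can change sign. By a union bound, all submatrices of the initial $W_{k+1}$ with at most $2 x m_k$ columns have norm $O(m_{k+1}^{1/2} + (x \log(1/x) m_k)^{1/2})$. As $x$ is arbitrary, $V_{k,i}$ changes by $o(1)$ in operator norm, which proves the second part.
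\end{proof}

Next we solve the dynamics of the readout when the features are frozen.

\begin{proposition}[Oscillation of the Readout]\label{prop:frozen}
Let $F \succ 0$ have positive entries and let $\rho_{t+1} = \rho_t + F g(\rho_t)$. Put $\rho^\star(F) = 0$ if $\gamma\lambda < 2$ and $\rho^\star(F) = \sqrt{n}\epsilon (\gamma^2\lambda^2/4 - 1)^{1/2} v$ if $\gamma\lambda > 2$. In both cases, $(-1)^t \rho_t$ converges to $\rho^\star(F)$ or to $-\rho^\star(F)$ for almost every $\rho_0$. Moreover, $\rho^\star(F)$ is a fixed point of the odd map $\rho \mapsto -\rho - F g(\rho)$, whose derivative there has norm less than $1$.
\end{proposition}
\begin{proof}
The iteration is $\rho' = (I - \gamma \xi F) \rho$, so the case $\gamma\lambda < 2$ is immediate. Let $\gamma\lambda > 2$. At $\rho^\star$ we have $\xi = 2/(\gamma\lambda)$. The derivative in question is symmetric, with eigenvalue $8/(\gamma\lambda)^2 - 1$ along $v$ and eigenvalues $2\mu/\lambda - 1$ for the other eigenvalues $\mu$ of $F$. All of these lie in $(-1,1)$.

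One step changes $\langle \rho, F^{-1} \rho \rangle$ by $\langle g, \rho + \rho' \rangle$. By \eqref{eq:even}, the coercive function $\langle \rho, F^{-1} \rho \rangle - \Psi(\rho)$ does not increase. Hence $\rho_t$ is bounded and $(2I - \gamma \xi_t F) \rho_t = \rho_t + \rho_{t+1} \to 0$. Every limit point is therefore $0$ or an eigenvector whose eigenvalue satisfies $\gamma \xi \mu = 2$. This leaves finitely many limit points for $\xi_t$, and since $\xi_{t+1} - \xi_t \to 0$, the sequence has a limit $\xi_\infty$. If $\gamma \xi_\infty \lambda = 2$, the claim follows. Otherwise $\gamma \xi_\infty \lambda > 2$, and the bounded sequence $\langle v, \rho_{t+1} \rangle = (1 - \gamma \xi_t \lambda) \langle v, \rho_t \rangle$ must vanish at some time. For each $t$, $\langle v, \rho_t \rangle$ is an analytic function of $\rho_0$ that is nonzero at $\rho^\star$, so its zero set is null.
\end{proof}

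The oscillation will be shown to move the preactivations along the following flow.

\begin{definition}[Perron flow]
The Perron flow is the continuous curve $U(\tau)$, defined while $F$ has positive entries, whose right derivative is
\begin{equation}\label{eq:flow}
\dot u_j = -\langle v, a_j \rangle \bar{X} D_j v \quad \text{with } \bar{X} = X/l.
\end{equation}
\end{definition}

Neurons that are not live do not move. Live neurons stay live because $\Vert \dot a_j \Vert \leq n \Vert a_j \Vert$, and all their preactivations strictly decrease. Each gate therefore switches at most once. The flow is obtained, uniquely, by concatenating at most $nm + 1$ solutions of smooth differential equations, and it exists until an entry of $F$ tends to $0$. Let $E_i$ be the sum of $a_{ij}^2$ over the neurons private to $i$.

\begin{proposition}[Orthogonalization along the Flow]\label{prop:flow}
Suppose that $\tr F(0) \leq 2n$ and $E_i(0) \geq c_0 > 0$ for all $i$. Let $\tau_1 > 0$, and suppose that every unit vector of $\R^n$ is at distance less than $n^{-1/2} e^{-2n\tau_1}$ from some $u_j(0)/\Vert u_j(0) \Vert$. Then the Perron flow exists on $[0,\tau_1]$, where $F \succ 0$,
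\[
\frac{d}{d\tau} \log \lambda \leq -\frac2n \quad \text{and} \quad n - R(F) \leq C \lambda.
\]
The constant $C$ depends only on $n$ and $c_0$.
\end{proposition}
\begin{proof}
\emph{Existence.} Some $u_j(0)$ is positive, so $F(0)$ has positive entries. Suppose that an entry of $F$ tends to $0$ at a time $\tau_2 \leq \tau_1$. Let $\Phi$ be the fundamental matrix of $\dot u = -\bar{X} v v^* u$ on $[0,\tau_2]$, so that $\Vert \Phi^{\pm 1} \Vert \leq e^{n\tau_1}$. Applying the assumption to the direction of $\Phi(\tau_2)^{-1} (1,\dots,1)^*$ gives a neuron $j$ with $\Phi(\tau_2) u_j(0) > 0$. In reversed time the linear equation has nonnegative coefficients, so $\Phi(\tau) u_j(0) \geq \Phi(\tau_2) u_j(0)$ entrywise for $\tau \leq \tau_2$. All gates of this neuron thus stay open and $u_j(\tau) = \Phi(\tau) u_j(0)$. The entries of $F$ are at least those of $u_j u_j^*$, a contradiction.

\emph{Decay of $\lambda$.} We have $v^* D_j \bar{X} D_j v \geq v_i^2$ whenever $a_{ij} > 0$, and $\sum_j \langle v, a_j \rangle a_{ij} = \lambda v_i$. Hence
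\begin{equation}\label{eq:decay}
\dot\lambda = -2 \sum_j \langle v, a_j \rangle^2 \, v^* D_j \bar{X} D_j v \leq -2\lambda \sum_i v_i^4 = -2\lambda \Big( \frac1n + \sum_i \big( v_i^2 - \tfrac1n \big)^2 \Big).
\end{equation}
A neuron private to $i$ remains so and satisfies $\dot a_{ij} = -v_i^2 a_{ij}$. Thus $\log E_i$ has derivative $-2v_i^2$ apart from upward jumps, and $F \succeq \diag(E) \succ 0$. Since $\sum_i v_i^2 = 1$, we obtain
\begin{equation}\label{eq:lower}
\lambda \geq \Big( \prod_i E_i \Big)^{1/n} \geq c_0 e^{-2\tau/n}.
\end{equation}
Comparing \eqref{eq:decay} with \eqref{eq:lower} gives $\int_0^\tau \sum_i (v_i^2 - \frac1n)^2 \leq \frac12 \log(2n/c_0)$.

\emph{Shared neurons.} Write $F = \diag(E) + M$, where $M$ is the sum of $a_j a_j^*$ over the neurons with at least two open gates. Such a neuron had at least two open gates at all earlier times. Its total activation $\sigma_j = \sum_i a_{ij}$ therefore obeys $\dot\sigma_j \leq -2 v_{\min}^2 \sigma_j$ on $[0,\tau]$. As $v_{\min}^2 \geq \frac{3}{4n} - n (v_{\min}^2 - \frac1n)^2$, the integral bound yields $\sigma_j(\tau)^2 \leq C \sigma_j(0)^2 e^{-3\tau/n}$. Using $\sum_j \sigma_j(0)^2 \leq 2n^2$ and \eqref{eq:lower}, we get $\Vert M \Vert / \lambda \leq C_1 e^{-\tau/n}$.

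\emph{The diagonal.} Let $\psi_i = \log(\lambda/E_i) \geq 0$. Its jumps are downward and $\dot\psi_i \leq 2v_i^2 - \frac2n \leq 2$. The eigenvalue equation gives
\[
(1 - e^{-\psi_i}) v_i = (Mv)_i / \lambda \leq C_1 e^{-\tau/n}.
\]
Let $b(\tau) = \sqrt{8n}\, C_1 e^{-\tau/n}$, and let $\tau_0$ be the first time at which $b \leq \frac12$. If $\tau \geq \tau_0$ and $\psi_i \geq b$, then $1 - e^{-\psi_i} \geq b/2$. It follows that $v_i^2 \leq \frac{1}{2n}$ and $\dot\psi_i - \dot b \leq -\frac{1}{2n}$. Since $\psi_i(\tau_0) \leq \log(2n/c_0) + 2\tau_0$, we have $\psi_i \leq b$ from some time on, and this time depends only on $n$ and $c_0$. Before it we use $\Vert F/\lambda - I \Vert \leq 1$. In all cases $\Vert F/\lambda - I \Vert^2 \leq C e^{-2\tau/n}$, and by \eqref{eq:lower},
\[
n - R(F) = \frac{n \Vert F - \frac1n \tr(F) I \Vert_F^2}{\tr(F^2)} \leq \frac{n \Vert F - \lambda I \Vert_F^2}{\lambda^2} \leq C \lambda. \qedhere
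\]
\end{proof}

If $\gamma\lambda(0) > 2$, we run the flow with the clock
\begin{equation}\label{eq:clock}
\frac{d\tau}{ds} = \frac{l}{2} \kappa^2, \qquad \kappa^2 = \Vert g(\rho^\star) \Vert^2 = \delta^2 \Big( 1 - \frac{4}{\gamma^2 \lambda^2} \Big), \qquad \tau(0) = 0.
\end{equation}
Take $\tau_1 = n \log(1 + \eta)$. Then $\gamma \lambda(\tau_1) \leq 2\eta/(1+\eta)^2 < 2$. Since $\lambda$ is Lipschitz in $\tau$, we have $\tau(s) < \tau_1$ and $\gamma\lambda(\tau(s)) > 2$ for all $s$.

\begin{proposition}[Averaging]\label{prop:averaging}
Fix $m$ and $s > 0$. Let $U(0)$ have no zero entry and satisfy the assumptions of Proposition~\ref{prop:flow} with this $\tau_1$. Let $w_0$ be such that $A(0) w_0 - y$ lies outside the null set of Proposition~\ref{prop:frozen}. Consider a sequence of networks with initial readout $w_0$, along which $\omega \to 0$, $U_0 \to U(0)$ and \eqref{eq:lazy} holds for every $L$. For $T = \lfloor s/\omega \rfloor$, we have $U_T \to U(0)$ if $\gamma\lambda(0) < 2$ and $U_T \to U(\tau(s))$ if $\gamma\lambda(0) > 2$. In both cases $w_T$ is bounded and $\Vert \rho_T \Vert - \Vert \rho^\star(F_T) \Vert \to 0$.
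\end{proposition}
\begin{proof}
Choose a small compact neighborhood $\mathcal{K}$ of the claimed limit curve. We require that on $\mathcal{K}$ the matrix $F$ is positive definite with positive entries, $\gamma\lambda - 2$ has a fixed sign and the set of live neurons is constant. Stop the iteration at time $T$, when $U_t$ leaves $\mathcal{K}$, or when $\Vert w_t \Vert$ exceeds a constant $W$ chosen below. All estimates are uniform in $t$ before the stop.

By \eqref{eq:iteration} and \eqref{eq:lazy}, the hidden parameters take steps of length $O(\omega)$ and stay in a ball of fixed radius. Along each step $U$ is piecewise polynomial with derivative given by $J$, so
\begin{equation}\label{eq:slow}
U' = U + \omega X (D \circ g w^*) + o(\omega), \qquad \rho' = \rho + F g + O(\omega).
\end{equation}

\emph{The residual.} By compactness, the maps of Proposition~\ref{prop:frozen} contract by a common factor $q < 1$ on balls of a common radius around $\rho^\star(F)$. For every fixed $t$, $\rho_t$ converges to the iterate with frozen features. Hence, for suitable alternating signs $\varsigma_t$, the distance $d_t = \Vert \varsigma_t \rho_t - \rho^\star(F_t) \Vert$ is below half that radius at some fixed time, and afterwards $d_{t+1} \leq q d_t + O(\omega)$. Thus $\rho_t$ has a bound independent of $W$, and $d_t = o(1)$ after the first $o(1/\omega)$ steps. Those steps move $U$ by $o(1)$.

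\emph{The readout.} Let $z = w - A^* F^{-1} N$ be the component of $w$ orthogonal to the range of $A^*$. Since $w' = z + A^* (F^{-1} N + g)$, we have $\Vert w' \Vert \leq \Vert z \Vert + C$ and
\[
\Vert z' \Vert \leq \Vert z \Vert + \Vert A' - A \Vert \, \Vert F^{-1} N + g \Vert \leq \Vert z \Vert + C \omega (1 + \Vert z \Vert).
\]
Far enough along the sequence, $C$ is independent of $W$. By Gr\"onwall's inequality we can choose $W$ so that it is never exceeded. If $\gamma\lambda(0) < 2$, then $g_t = o(1)$ after the initial steps, and \eqref{eq:slow} finishes the proof.

\emph{The gates.} Let $\gamma\lambda(0) > 2$. After the initial steps, $g = \pm \kappa v + o(1)$ and $g' = \mp \kappa v + o(1)$. For a live neuron $j$, put $\alpha = \pm \kappa w_j$. Then \eqref{eq:slow} and $w_j' = w_j + \langle g, a_j \rangle$ give
\begin{align}
u_j' - u_j &= \omega \alpha X D_j v + o(\omega), \label{eq:one} \\
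u_j'' - u_j &= -\omega \kappa^2 \langle v, a_j \rangle X D_j' v + \omega \alpha X (D_j - D_j') v + o(\omega). \label{eq:two}
\end{align}
On $\mathcal{K}$, the numbers $\kappa$ and $\langle v, a_j \rangle$ and all entries of $X D_j v$ are bounded below by a positive constant. By \eqref{eq:one}, unless $\alpha = o(1)$, every coordinate of $u_j$ moves in the direction of the sign of $\alpha$. Therefore $\alpha (D_j - D_j') \leq o(1)$ entrywise. By \eqref{eq:two}, two steps lower every coordinate of $u_j$ by at least a positive multiple of $\omega$, whether or not gates switch.

By the Arzel\`a--Ascoli theorem, the linear interpolations of the stopped curves $\omega t \mapsto U_t$ have uniformly convergent subsequences. In any limit, all preactivations of live neurons strictly decrease and the others are constant, so there are only finitely many times at which one vanishes. Near any other time the gates are constant, and \eqref{eq:two} shows that the limit solves \eqref{eq:flow} with the clock \eqref{eq:clock}. By uniqueness it is the claimed curve. That curve lies in the interior of $\mathcal{K}$, so the iteration is not stopped before $T$.
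\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Given the lower layers, the columns of $U_0$ are independent with law $\mathcal{N}(0, \frac2m F_{l-1,0})$. For fixed $m$ we can thus couple the networks so that $U_0 = (\frac2m F_{l-1,0})^{1/2} Z$, where the standard Gaussian matrix $Z$ and the independent vector $w_0$ do not depend on $r$. Let $U(0) = (\frac2m \Sigma_{l-1})^{1/2} Z$.

Since $\Sigma_{l-1} \succ 0$, the directions of the columns of $U(0)$ have full support on the sphere. As $m \to \infty$, we also have $F(0) \to \Sigma_l$, and each $E_i(0)$ tends to a positive constant. With probability tending to $1$, the assumptions of Proposition~\ref{prop:flow} therefore hold with $c_0$ depending only on $\Sigma_{l-1}$, and $\gamma\lambda(0) - 2$ has the sign of $\eta - \eta_0$. Given such a $U(0)$, the vector $A(0) w_0 - y$ has a density. By Proposition~\ref{prop:taper}, any sequence $(r,\omega) \to (\infty,0)$ has a subsequence along which Proposition~\ref{prop:averaging} applies almost surely on this event.

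If $\eta < \eta_0$, then $\Ell(\theta_T) \to 0$ and $F_{l,T} \to F(0)$, which proves the claim. If $\eta > \eta_0$, then Proposition~\ref{prop:flow} and \eqref{eq:clock} give
\[
\frac{d}{ds} \log \lambda \leq -\frac{l \delta^2}{n} \Big( 1 - \frac{4}{\gamma^2\lambda^2} \Big).
\]
Hence $\gamma\lambda \downarrow 2$ as $s \to \infty$, uniformly in $m$. As $w_T$ and $J_T$ are bounded, so is $H_T$. Proposition~\ref{prop:averaging} now gives $\frac12 \eta S_T \to \frac12 \gamma\lambda$ and $\Ell(\theta_T) \to \frac12 \epsilon^2 (\gamma^2\lambda^2/4 - 1)$, while $R(F_{l,T})$ has a limit of at least $n - C\lambda$. For large $s$, the first two limits are within $\zeta/2$ of $1$ and $0$, and $\lambda < 3n/\eta$.
\end{proof}

We turn to Theorem~\ref{thm:ceiling}. From now on $l = 1$, $\omega = 1$ and $K = F + H$.

\begin{proof}[Proof of Proposition~\ref{prop:tradeoff}]
The entries $H_{ii'} = \langle x_i, x_{i'} \rangle \sum_j D_{ij} D_{i'j} w_j^2$ are nonnegative, as are those of $F$. The Cauchy--Schwarz inequality gives $F_{ii} H_{ii} \geq N_i^2$, so $\tr(FH) \geq \Vert N \Vert^2$. Using $K \preceq nS I$,
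\[
\tr(F^2) = \tr(FK) - \tr(FH) \leq nS \tr(F) - \Vert N \Vert^2.
\]
Therefore $nS \tr(F) \geq 2 \Vert N \Vert \tr(F^2)^{1/2}$, which is the claim. For equality, split the inputs into $n/q$ groups of size $q$. Give each group one neuron that has activation $q^{-1/4}$ on the group, is inactive elsewhere and has readout weight $q^{1/4}$. Then $N_i = 1$, $R(F) = n/q$ and $nS = 2\sqrt{q}$.
\end{proof}

For the rest of the appendix, the inputs are orthonormal, $y \in \{-1,1\}^n$ and $\delta \leq \frac12$. The matrix $H$ is diagonal, and \eqref{eq:iteration} reads
\begin{equation}\label{eq:ortho}
w_j' = w_j + \langle g, a_j \rangle, \qquad u_{ij}' = u_{ij} + D_{ij} g_i w_j.
\end{equation}
Closed gates stay closed, and $a_{ij}' - a_{ij} = \vartheta_{ij} g_i w_j$ for some $\vartheta_{ij} \in [D_{ij}', D_{ij}]$. Let
\[
Q = \Vert w \Vert^2 + \Vert A \Vert_F^2, \qquad \chi = \sum_{i,j} (D_{ij} - D_{ij}') w_j^2 \geq 0,
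\]
and note that $Q' \leq (1 + \delta)^2 Q$. The following bound is what makes $\epsilon_0$ independent of the width.

\begin{proposition}[Closing Gates]\label{prop:gates}
Let $\gamma \leq 1$. If $Q_t \leq Q_\star$ for $t \leq T$, then $\sum_{t \leq T} \chi_t \leq C (1 + \sum_{t \leq T} \Vert \rho_t \Vert^2)$, where $C$ depends only on $n$ and $Q_\star$.
\end{proposition}
\begin{proof}
Implied constants depend only on $n$ and $Q_\star$. We have $\Vert g \Vert \leq \Vert \rho \Vert$ and $\chi = O(1)$. Let $\mathcal{R} = \Vert \rho \Vert^2 + \Vert \rho \Vert \sqrt{\chi}$. From $\rho' - \rho = A(w' - w) + (A' - A) w'$ we get
\begin{equation}\label{eq:residual}
\rho' - \rho = K g + O(\mathcal{R}), \qquad \Vert \rho' \Vert = O(\Vert \rho \Vert).
\end{equation}
Let $k_j = \sum_i D_{ij}$ and $h = 2 \sum_j k_j w_j a_j$. Then $\tr H = \sum_j k_j w_j^2$, and the Cauchy--Schwarz inequality gives $\Vert \sum_j (k_j - k_j') w_j a_j \Vert = O(\sqrt{\chi})$. Hence
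\[
\chi = \tr H - \tr H' + \sum_j k_j' (w_j + w_j') \langle g, a_j \rangle = \tr H - \tr H' + \langle g, h \rangle + O(\mathcal{R}).
\]
For the same reason, $h' - h$ and $K' - K$ are $O(\Vert \rho \Vert + \sqrt{\chi})$.

If $\Vert \rho \Vert \leq \frac12$, then $H_{ii} \geq N_i^2/F_{ii} \geq 1/(4Q)$, so $K^{-1}$ is bounded. Put $p = K^{-1} h$ in this case and $p = 0$ otherwise. We claim that
\[
\langle g, h \rangle = \langle p', \rho' \rangle - \langle p, \rho \rangle + O(\mathcal{R}).
\]
If both $\Vert \rho \Vert$ and $\Vert \rho' \Vert$ are at most $\frac12$, this follows from \eqref{eq:residual} and $p' - p = O(\Vert \rho \Vert + \sqrt{\chi})$. Otherwise $\Vert \rho \Vert$ is bounded below by \eqref{eq:residual}, and all terms are $O(1)$.

With the bounded quantity $Y = \tr H - \langle p, \rho \rangle$, we have shown that
\[
\chi \leq Y - Y' + O(\mathcal{R}) \leq Y - Y' + \tfrac12 \chi + O(\Vert \rho \Vert^2).
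\]
Summing over $t$ gives the result.
\end{proof}

Let $\mathcal{P}_i$ be the set of neurons that at time $0$ are private to $i$ and satisfy $a_{ij} > \vert w_j \vert$. Define $P_i = \frac12 \sum_{j \in \mathcal{P}_i} (a_{ij} + y_i w_j)^2$, so that $P_i \leq Q$.

\begin{proposition}[Global Convergence]\label{prop:convergence}
Let $\gamma < 1$, $Q_0 \leq n + 3$ and $P_{i,0} \geq c_0 > 0$ for all $i$. There are $\delta_0, C > 0$, depending only on $n$, $\gamma$ and $c_0$, such that for $\delta \leq \delta_0$ we have $\sum_t \Vert \rho_t \Vert^2 \leq C/\delta$ and $\theta_t$ converges.
\end{proposition}
\begin{proof}
We use the Lyapunov function
\[
\mathcal{F} = Q - \Psi(\rho) - 2 \sum_i \log P_i.
\]

\emph{The norm.} We have
\[
(a_{ij}')^2 - a_{ij}^2 \leq g_i w_j (a_{ij} + a_{ij}') + \tfrac14 (D_{ij} - D_{ij}') g_i^2 w_j^2.
\]
This is an equality if the gate does not switch, and it reduces to $(a_{ij} + g_i w_j/2)^2 \geq 0$ if the gate closes. Also $(w_j')^2 - w_j^2 = \langle g, a_j \rangle (w_j + w_j')$. We add these and use the scalar identity $a(w + w') + w(a + a') = 3aw + a'w' - (a' - a)(w' - w)$. Its last term contributes at most $\Vert g \Vert^3 \sum_j \vert w_j \vert \Vert a_j \Vert \leq \delta Q \Vert g \Vert^2$. Hence
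\[
Q' - Q \leq \langle g, 3N + N' \rangle + \delta Q \Vert g \Vert^2 + \tfrac14 \delta^2 \chi.
\]
Let $d = -\langle g, \rho \rangle = \gamma \xi \Vert \rho \Vert^2$, so that $\Vert g \Vert^2 \leq \gamma d$. By \eqref{eq:even},
\[
\langle g, 3N + N' \rangle \leq 4 \langle g, y \rangle - 2d + \Psi(\rho') - \Psi(\rho).
\]

\emph{The private neurons.} For $j \in \mathcal{P}_i$, \eqref{eq:ortho} gives $u_{ij}' \pm w_j' = (1 \pm g_i)(u_{ij} \pm w_j)$. The inequality $u_{ij} > \vert w_j \vert$ is therefore preserved, and $P_i' = (1 + y_i g_i)^2 P_i$. As $\log(1 + x) \geq x - \frac12 x^2 - \vert x \vert^3$ for $\vert x \vert \leq \frac12$,
\[
4 \langle g, y \rangle \leq 2 \sum_i (\log P_i' - \log P_i) + (2 + 4\delta) \Vert g \Vert^2.
\]
Combining the last three displays, we obtain
\begin{equation}\label{eq:lyapunov}
\mathcal{F}' - \mathcal{F} \leq -\big( 2(1 - \gamma) - \delta (4 + Q) \big) d + \tfrac14 \delta^2 \chi.
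\end{equation}

\emph{Induction.} Since $\Vert N \Vert \leq Q/2$, we have $\mathcal{F} \geq Q/2 - \sqrt{n} - 2n \log Q$. Thus $\mathcal{F}$ is bounded below. Moreover $\mathcal{F}_0 \leq \mathcal{F}_\star := n + 3 - 2n \log c_0$, and there is a $Q_\star$, depending only on $n$ and $c_0$, such that $\mathcal{F} \leq \mathcal{F}_\star + 1$ implies $Q \leq Q_\star$.

Suppose that $Q_t \leq Q_\star$ for $t \leq T$. For these times, $\Vert \rho_t \Vert^2 = d_t (\gamma^{-2} + \Vert \rho_t \Vert^2/\delta^2)^{1/2} \leq C d_t / \delta$. Summing \eqref{eq:lyapunov} and applying Proposition~\ref{prop:gates} gives
\[
\mathcal{F}_{T+1} + \big( 2(1 - \gamma) - C\delta \big) \sum_{t \leq T} d_t \leq \mathcal{F}_\star + C\delta^2.
\]
Choose $\delta_0 \leq \frac12$ with $C\delta_0 \leq 1 - \gamma$. Then $Q_{T+1} \leq Q_\star$, so the display holds for every $T$. It follows that $\sum_t d_t \leq C$ and $\sum_t \Vert \rho_t \Vert^2 \leq C/\delta$.

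\emph{The parameters.} Eventually the gates are constant and $\Vert \rho \Vert \leq \frac12$. From then on, the Jacobian $B$ of $N$ is bounded and has increments $O(\Vert \rho \Vert)$, and $K = BB^*$ has a bounded inverse. By $\theta' - \theta = B^* g$ and \eqref{eq:residual}, the sequence $\theta_t - B_t^* K_t^{-1} \rho_t$ has increments $O(\Vert \rho_t \Vert^2)$. It therefore converges, and so does $\theta_t$.
\end{proof}

\begin{proposition}[Stability of the Limit]\label{prop:stable}
For any $\gamma > 0$, the set of $\theta_0$ from which the iterates converge to a parameter of zero loss with $S > 2/\eta$ has Lebesgue measure zero.
\end{proposition}
\begin{proof}
For a gate matrix $D$, let $N_D(\theta) = (D \circ U) w$ and $\Gamma_D(\theta) = \theta - \nabla_\theta \Psi(N_D(\theta) - y)$. This map is analytic, and its derivative at $0$ is within $\delta < 1$ of the identity. Its Jacobian determinant is thus nonzero almost everywhere, so preimages of null sets are null. Each step of the iteration applies one of these finitely many maps, so the iteration has the same property.

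Let $N_D(\theta_\star) = y$, let $B$ be the Jacobian of $N_D$ at $\theta_\star$ and suppose that $\gamma \Vert B \Vert^2 > 2$. The derivative of $\Gamma_D$ at $\theta_\star$ is $I - \gamma B^* B$. Let $\Pi$ be the orthogonal projection onto the top eigenspace of $B^* B$. The corresponding multiplier has modulus greater than $1$ and greater than that of all the others. On a small closed ball around $\theta_\star$, the cone $\Vert \Pi \Delta \Vert \geq \Vert (I - \Pi) \Delta \Vert$ is therefore invariant for the difference $\Delta$ of two orbits, and $\Vert \Pi \Delta \Vert$ grows geometrically inside it. Hence the closed set of points whose $\Gamma_D$-orbit stays in the ball meets each translate of the range of $\Pi$ at most once. It is null by Fubini's theorem.

Countably many such balls cover, with their interiors, all such points $\theta_\star$ for all $D$. Along every trajectory the gates are eventually equal to some $D$. Outside a null set of initializations, a limit of zero loss thus satisfies $\gamma \Vert B \Vert^2 \leq 2$ for this $D$. The gates at the limit are entrywise at most $D$ and $H$ is diagonal, so $K \preceq BB^*$ and $S \leq 2/\eta$.
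\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
As $m \to \infty$, the law of large numbers shows that $Q_0 \to n + 2$ and that each $P_{i,0}$ tends to a positive constant depending only on $n$. If $\eta < n$, Proposition~\ref{prop:convergence} therefore applies with probability tending to $1$ and gives convergence together with the bound on the cumulative loss. Proposition~\ref{prop:stable} gives $S_\infty \leq 2/\eta$, and Proposition~\ref{prop:tradeoff} with $\Vert N \Vert^2 = n$ gives $R(F_{1,\infty}) \geq \eta^2/n$.

Since $R \leq n$, Proposition~\ref{prop:tradeoff} also shows that every parameter of zero loss has $S \geq 2/n$. If $\eta > n$, Proposition~\ref{prop:stable} almost surely excludes all of them as limits.
\end{proof}

\end{document}
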